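# Generalized Frank-Wolfe One Step at a Time: A Short Convergence Proof and Two Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Lê-Huu and Alahari for nonconvex generalized Frank-Wolfe, which covers four stepsize schemes and three classes of objectives. For three of the schemes, both the rate and the stationarity of limit points are read off a single iteration. The fourth follows by summation. All constants are preserved, with the exception of one bound that is false as printed. One limit claim is also false. We give counterexamples to these two assertions, prove corrected versions, and prove everything else as stated.

## 1 Introduction

Generalized Frank-Wolfe [12] minimizes the sum of a differentiable function and a convex one by linearizing only the former. Lê-Huu and Alahari [11] showed that it contains parallel mean field for dense conditional random fields (CRFs) and the concave-convex procedure (CCCP). Their main theorem [11, Theorem 1] analyzes these algorithms together, through a table of convergence bounds and a claim about limit points. Its proof goes through the table case by case.

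This paper makes two contributions. The first is a simpler proof (§3.1). We bound the optimality measure at an iterate by the decrease of the objective at that same iterate. Among the first $k+1$ decreases, one is at most the average, which gives the rates. When the objective is monotone the decreases tend to zero, so the same bounds give the limits. Only non-summable stepsizes require a sum over iterations. The complete proof is in Appendix A and assumes no result of [11].

The second contribution concerns the statement. Two of its assertions about non-summable stepsizes are false, so no proof can cover it verbatim (§3.2). One is a misstated threshold. The other is the claim that all limit points are stationary for a general convex regularizer. We show that a vanishing, non-summable sequence of stepsizes in $(0,1)$ guarantees this exactly when it is square-summable.

## 2 Background

### 2.1 Generalized Frank-Wolfe

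We minimize $F=f+g$ over $\mathbb R^m$ under the hypotheses of [11]. The norm is Euclidean, and $L,\sigma\ge0$ are the constants called $L_f,\sigma_g$ there.

**Assumption 1.** The domain of $f$ is open and convex. On it, $f$ is differentiable and $f-\frac L2\lVert\cdot\rVert^2$ is concave.

**Assumption 2.** The function $g$ is proper and closed, $g-\frac\sigma2\lVert\cdot\rVert^2$ is convex, and $C=\operatorname{dom}g$ is a compact subset of $\operatorname{dom}f$.

For $x\in C$, let $p_x$ be any minimizer of the model

$$M_x(y)=f(x)+\langle\nabla f(x),y-x\rangle+g(y).$$

Starting from $x^0\in C$, the algorithm sets $p^k=p_{x^k}$ and

$$x^{k+1}=x^k+\alpha_k(p^k-x^k),\qquad \alpha_k\in[0,1].$$

A point $x$ is *stationary* if $-\nabla f(x)\in\partial g(x)$, that is, if $x$ minimizes $M_x$. Optimality is measured by

$$S(x)=\langle\nabla f(x),x-p_x\rangle+g(x)-g(p_x)=F(x)-\varphi(x),\qquad\text{where }\varphi(x)=\min_yM_x(y).$$

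Since $M_x(x)=F(x)$, the function $S$ is non-negative and vanishes exactly at the stationary points. We write $\Omega$ for the diameter of $C$, and

$$F_k=F(x^k),\quad S_k=S(x^k),\quad \Delta_k=F_k-\min F,\quad D_k=F_k-F_{k+1},\quad d_k=\lVert p^k-x^k\rVert.$$

### 2.2 Stepsize schemes

The first three schemes are the *constant stepsize* $\alpha_k=\alpha>0$, the *constant step length* $\alpha_k=\alpha/d_k$, and *non-summable* stepsizes, $\sum_k\alpha_k=\infty$. The second presupposes $0<\alpha\le d_k$, because stepsizes lie in $[0,1]$. In the third, as in [11], we require $\alpha_k\to0$ unless $L=0$.

The fourth scheme uses either *adaptive* or *line-search* stepsizes:

$$\alpha_k=\min\Big\{1,\frac1{L+\sigma}\Big(\frac{S_k}{d_k^2}+\frac\sigma2\Big)\Big\}\qquad\text{or}\qquad\alpha_k\in\operatorname*{argmin}_{t\in[0,1]}F\big(x^k+t(p^k-x^k)\big).\tag{1}$$

The adaptive stepsize is read as $1$ when $(L+\sigma)d_k^2=0$.

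## 3 Theoretical analysis

### 3.1 Convergence

Several parts of the theorem have separate proofs in the literature. Lacoste-Julien [10] and Beck [2] obtained the $\mathcal O(1/\sqrt k)$ rate for adaptive steps, and Yu, Zhang and Schuurmans [17] treated prescribed stepsizes. An $\mathcal O(1/k)$ rate was obtained by Ghadimi [7] for strongly convex $g$, and by Jiang, Lin, Ma and Zhang [9] for concave $f$; see also Yurtsever and Sra [18]. We know of no treatment of the whole table other than [11].

Our proof borrows from these works. The inequalities of Lemma 1(ii) for a given step appear in [7, 11]. Comparing an optimized step with a trial step is a familiar device [8], and its use in [9, proof of Theorem 2.7] is the closest precedent for our argument. The formula $S=F-\varphi$ and the lower semicontinuity of $S$ are in [17]. Our limit argument for non-summable stepsizes adapts a classical one for gradient methods [4].

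Define $\eta(t)=\frac12[(L+\sigma)t-\sigma]$. When $\sigma>0$, define also

$$\omega=\frac{\sigma}{L+\sigma},\qquad\rho(t)=t\min\Big\{1,2-\frac t\omega\Big\},\qquad k(\omega)=\min\{k:\alpha_i<2\omega\ \ \forall i\ge k\}.$$

**Lemma 1.**

(i) *The function $\varphi$ is continuous on $C$. Every limit point of a sequence along which $S\to0$ is stationary.*

(ii) *We have $\sigma d_k^2\le2S_k$, and*

$$t\big(S_k-\eta(t)d_k^2\big)\le D_k\tag{2}$$

*for $t=\alpha_k$. Under either rule in (1), inequality (2) holds for every $t\in[0,1]$.*

**Theorem 1** ([11, Theorem 1], corrected). *We have $\min_{0\le i\le k}S_i\le B_k$, with $B_k$ as in the following table.*

| | constant stepsize | constant step length | non-summable | adaptive or line search |
|---|---|---|---|---|
| convex $g$ | $\frac{\Delta_0}{\alpha(k+1)}+\frac{L\Omega^2\alpha}2$ † | $\frac{\Delta_0\Omega}{\alpha(k+1)}+\frac{L\Omega\alpha}2$ † | $\frac{\Delta_0+\frac{L\Omega^2}2\sum_{i=0}^k\alpha_i^2}{\sum_{i=0}^k\alpha_i}$ ‡ | $\max\Big\{\frac{2\Delta_0}{k+1},\frac{\Omega\sqrt{2L\Delta_0}}{\sqrt{k+1}}\Big\}$ |
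| strongly convex $g$ ($\sigma>0$) | $\frac{\Delta_0}{\rho(\alpha)(k+1)}$ if $\alpha<2\omega$ | $\Big(\frac{\Delta_0}{\alpha\sqrt{2\sigma}(k+1)}+\frac{(L+\sigma)\alpha}{2\sqrt{2\sigma}}\Big)^2$ † | $\frac{\Delta_j}{\sum_{i=j}^k\rho(\alpha_i)}$ | $\frac{\Delta_0}{\omega(k+1)}$ |
| | $\frac{\Delta_0}{\alpha(k+1)}+\eta(\alpha)\Omega^2$ if $\alpha\ge2\omega$ † | | | |
| concave $f$ ($L=0$) | $\frac{\Delta_0}{\alpha(k+1)}$ | $\frac{\Delta_0\Omega}{\alpha(k+1)}$ | $\frac{\Delta_0}{\sum_{i=0}^k\alpha_i}$ | $\frac{\Delta_0}{k+1}$ |

*Here $j$ is any index with $k(\omega)\le j\le k$, and a bound with zero denominator is void.*

*In every unmarked entry, $S_k\to0$ and all limit points of $(x^k)$ are stationary. In the entry ‡, we always have $\liminf S_k=0$, and the two stronger conclusions hold whenever $(F_k)$ converges.*

The entries † are those for which [11] makes no limit claim. The statement differs from the printed one in exactly two places.

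1. For strongly convex $g$ and non-summable stepsizes, [11] states the bound $\Delta_{k(\omega)}/\sum_{i=k(\omega)}^k\alpha_i$. Its appendix proves this with $\omega$ in place of $2\omega$ in the definition of $k(\omega)$. Our entry contains that version, since $\rho(t)=t$ for $t\le\omega$.
2. In the entry ‡, [11] claims both limit conclusions unconditionally.

### 3.2 Tightness of the statement

The first correction is forced by a one-dimensional example. Let $f(x)=x^2/2$, and let $g(x)=x^2/2$ with domain $[-1,1]$. Take $L=\sigma=1$, $x^0=1$ and $\alpha_k=3/(k+4)$. Then $k(\omega)=0$, $p^0=-1$, $\Delta_0=1$ and $S_0=2$, whereas the printed bound at $k=0$ is $4/3$.

For the second, the argument in [11, §B.2.5] asserts that $(F_k)$ decreases and then deduces $S_k\to0$ from $D_k\to0$. The assertion can fail in the entry ‡, and the deduction is not justified when $\alpha_k\to0$. The next theorem shows how much of the claim survives. It is proved in Appendix B and is not used for Theorem 1.

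**Theorem 2.** *Let $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.*

(a) *Suppose that $\sum_k\alpha_k^2<\infty$, or that the set of values of $F$ at stationary points has empty interior. Then $(F_k)$ converges, so $S_k\to0$ and all limit points are stationary.*

(b) *Suppose that $\sum_k\alpha_k^2=\infty$ and $0<\alpha_k<1$ for all $k$. Then there are a problem satisfying Assumptions 1 and 2, a starting point, and a choice of minimizers $p_x$ for which $\limsup S_k\ge\frac12$ and some limit point is not stationary. One can take $\nabla f$ Lipschitz and $g$ an indicator function.*

Thus the printed limit claim is true for $\alpha_k=2/(k+2)$ and false for $\alpha_k=1/\sqrt{k+2}$.

**Consequences for CRF inference.** The Euclidean and entropic algorithms of [11] have $\sigma>0$, and CCCP has $L=0$, so their limit guarantees are unchanged. Vanilla Frank-Wolfe on the CRF energy minimizes a quadratic over a polytope. If two stationary points lie in the relative interior of the same face, the derivative along the segment joining them vanishes at both ends, so the quadratic is constant on that segment. Hence there are finitely many stationary values, and Theorem 2(a) applies.

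## 4 Discussion & conclusion

**Why is the proof simpler?** The proof in [11] works through nine stepsize cases and telescopes the objective seven times. For adaptive steps it evaluates the optimal decrease, and then treats clipped and unclipped steps separately for each class of $g$. Here (2) holds for all $t$ under (1), so the last column needs one substitution per class and the optimal decrease is never computed. Three of the four columns are settled at one index, together with their limit claims. This also explains the pattern of the table: the entries † are those whose one-step bound retains an error term when the decrease is zero.

**Limitations.** The descent inequality is the standard one, and the saving lies in what follows it. The example in Theorem 2(b) uses ties in the subproblem, as [11] permits. We do not know whether such an example exists with unique minimizers along the whole run.

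## References

Result numbers in [9, 11] refer to the arXiv versions.

[1] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

[2] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[3] M. Benaïm, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44, 2005.

[4] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10, 2000.

[5] J. Bolte, C. W. Combettes and E. Pauwels. The iterates of the Frank-Wolfe algorithm may not converge. *Math. Oper. Res.* 49, 2024.

[6] J. Bolte, E. Pauwels and R. Ríos-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. arXiv:2006.00098.

[7] S. Ghadimi. Conditional gradient type methods for composite nonlinear and stochastic optimization. *Math. Program.* 173, 2019.

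[8] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[9] B. Jiang, T. Lin, S. Ma and S. Zhang. Structured nonconvex and nonsmooth optimization: algorithms and iteration complexity analysis. *Comput. Optim. Appl.* 72, 2019. arXiv:1605.02408.

[10] S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.

[11] Đ. K. Lê-Huu and K. Alahari. Regularized Frank-Wolfe for dense CRFs: generalizing mean field and beyond. *NeurIPS*, 2021. arXiv:2110.14759.

[12] H. Mine and M. Fukushima. A minimization method for the sum of a convex function and a continuously differentiable function. *J. Optim. Theory Appl.* 33, 1981.

[13] R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

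[15] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

[16] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

[17] Y. Yu, X. Zhang and D. Schuurmans. Generalized conditional gradient for sparse estimation. *JMLR* 18, 2017.

[18] A. Yurtsever and S. Sra. CCCP is Frank-Wolfe in disguise. arXiv:2206.12014.

# Appendices

## A Complete convergence analysis

### A.1 Proof of Lemma 1

(i) A differentiable concave function on an open convex set is continuously differentiable [14, Corollary 25.5.1], and hence so is $f$. Therefore $M_x(y)-g(y)$ is uniformly continuous in $(x,y)\in C\times C$. As $|\varphi(x)-\varphi(x')|\le\sup_{y\in C}|M_x(y)-M_{x'}(y)|$, the function $\varphi$ is continuous. Thus $S=F-\varphi$ is lower semicontinuous and non-negative, which gives the second claim.

(ii) Drop the index $k$, and let $x_t=x+t(p-x)$ for $t\in[0,1]$. The model $M_x$ is $\sigma$-strongly convex, equals $F(x)$ at $x$, and attains its minimum $F(x)-S$ at $p$. Hence

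$$S\ \ge\ F(x)-M_x(x_t)\ \ge\ tS+\tfrac\sigma2t(1-t)d^2.$$

Comparing the outer terms, dividing by $1-t$ and letting $t\uparrow1$ gives $\sigma d^2\le2S$.

By Assumption 1, $F(x_t)\le M_x(x_t)+\frac L2t^2d^2$. The right-hand inequality therefore yields

$$F(x)-F(x_t)\ \ge\ t\big(S+\tfrac\sigma2d^2\big)-\tfrac{L+\sigma}2t^2d^2\ =\ t\big(S-\eta(t)d^2\big).$$

At $t=\alpha_k$ this is (2). Over $t\in[0,1]$, line search maximizes the left side and the adaptive rule maximizes the right side. Under either rule, $D_k$ is thus at least the right side for every $t$. ∎

### A.2 Proof of Theorem 1

For $t\in[0,1]$ we have $\eta(t)\le Lt/2$. If $\sigma>0$, we also have $\eta(t)d_i^2=(\frac t\omega-1)\frac\sigma2d_i^2\le\max\{0,\frac t\omega-1\}S_i$. So, whenever (2) holds,

$$tS_i\le D_i+\tfrac L2t^2d_i^2,\tag{3}$$

$$\rho(t)S_i\le D_i\qquad(\text{if }\sigma>0).\tag{4}$$

**Columns 1, 2 and 4.** Consider one iteration with $D_i\le\varepsilon$, where $\varepsilon\ge0$. Drop the index $i$ and recall that $d\le\Omega$. In the last column $t$ is ours to choose.

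- *Convex $g$.* In (3) take, respectively, $t=\alpha$, $t=\alpha/d$, and $t=\min\{1,S/(L\Omega^2)\}$ (read as $1$ if $L\Omega^2=0$). The third choice makes the last term of (3) at most $tS/2$, so that $tS\le2\varepsilon$. The resulting bounds on $S$ are
$$\frac\varepsilon\alpha+\frac{L\Omega^2\alpha}2,\qquad\frac{\varepsilon\Omega}\alpha+\frac{L\Omega\alpha}2,\qquad\max\{2\varepsilon,\Omega\sqrt{2L\varepsilon}\}.$$

- *Concave $f$.* Now (3) gives $tS\le\varepsilon$. The same choices give $\varepsilon/\alpha$, $\varepsilon\Omega/\alpha$ and $\varepsilon$.

- *Strongly convex $g$.* In (4), $t=\alpha<2\omega$ gives $S\le\varepsilon/\rho(\alpha)$, and $t=\omega$ gives $S\le\varepsilon/\omega$ for the last column. In (2), $t=\alpha\ge2\omega$ gives $S\le\varepsilon/\alpha+\eta(\alpha)\Omega^2$, and $t=\alpha/d$ gives
$$S\le cd-\frac\sigma2d^2\le\frac{c^2}{2\sigma},\qquad\text{where }c=\frac\varepsilon\alpha+\frac{(L+\sigma)\alpha}2.$$

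Since $D_0+\dots+D_k\le\Delta_0$, some $i\le k$ allows $\varepsilon=\Delta_0/(k+1)$. The bounds above are then exactly the entries of the table.

In the unmarked entries, (3) or (4) shows that every $D_i\ge0$ (take $t=0$ in the last column). Hence $D_i\to0$, and the same bounds with $\varepsilon=D_i$ give $S_i\to0$.

**Column 3.** Take $t=\alpha_i$. Summing (3) over $0\le i\le k$, or (4) over $j\le i\le k$, gives the three bounds.

For the limits, fix $\delta>0$. For each $k$, let $n=n(k)\ge k$ be the first index with $S_n\le\delta$. Since $L\alpha_i\to0$, inequality (3) gives, for all large $k$,

$$D_i\ge\tfrac\delta2\alpha_i\qquad(k\le i<n).$$

As $F$ is bounded below and $\sum_i\alpha_i=\infty$, the index $n$ is finite. Thus $\liminf S_k=0$. Moreover,

$$\lVert x^n-x^k\rVert\le\Omega\sum_{k\le i<n}\alpha_i\le\frac{2\Omega}\delta(F_k-F_n).$$

Now suppose that $(F_k)$ converges. This is automatic if $L=0$ or $\sigma>0$, because (3) or (4) makes the sequence eventually non-increasing. Then $F_k-F_n\to0$ and $\lVert x^n-x^k\rVert\to0$. Since $S=F-\varphi$ and $\varphi$ is uniformly continuous, $S_k-S_n\to0$. Hence $\limsup S_k\le\delta$ for every $\delta>0$, that is, $S_k\to0$.

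In all columns, stationarity of the limit points now follows from Lemma 1(i). ∎

## B Proof of Theorem 2

### B.1 Sufficient conditions

Put $K=L\Omega^2/2$. By (3),

$$F_{k+1}-F_k\le\alpha_k(K\alpha_k-S_k).\tag{5}$$

If $\sum_k\alpha_k^2<\infty$, then $F_k+K\sum_{i\ge k}\alpha_i^2$ is non-increasing and bounded below, so $(F_k)$ converges.

The other hypothesis is the Sard-type condition used for stochastic approximation and subgradient methods [3, 6]. Here it admits a direct argument. First, $\liminf F_k$ is finite, because $\liminf S_k=0$ and $\varphi$ is bounded. Suppose that $\liminf F_k<c<\limsup F_k$. Then $F_k\le c<F_{k+1}$ for infinitely many $k$. Along these indices, (5) gives $S_k<K\alpha_k\to0$ and $0\le c-F_k\le K\alpha_k^2\to0$. By Lemma 1(i), a limit point $\bar x$ of this subsequence is stationary, and

$$F(\bar x)=\varphi(\bar x)=\lim(F_k-S_k)=c.$$

So, unless $(F_k)$ converges, the stationary values contain an open interval. ∎

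### B.2 A non-stationary limit point

We use Whitney's observation [16] that a function can vary along a curve of critical points. Ríos-Zertuche [13] exploited this phenomenon for the subgradient method. The Frank-Wolfe examples of [5] concern a different failure, in which the objective is convex and the iterates oscillate near its minimizers.

We need two classical results.

- *Assouad's embedding theorem* [1], for an interval. There are $N$, $c>0$ and $\gamma:[-2,2]\to\mathbb R^N$ such that, for all $s,s'$,
$$c|s-s'|^{1/2}\le\lVert\gamma(s)-\gamma(s')\rVert\le|s-s'|^{1/2}.$$
- *Whitney's extension theorem* [15, Chapter VI, Theorem 4], with zero derivative data. Let $E\subset\mathbb R^N$ be compact, and let $u:E\to\mathbb R$ satisfy $|u(a)-u(b)|\le A\lVert a-b\rVert^2$ for some constant $A$. Then $u$ extends to a function $w$ on $\mathbb R^N$ whose gradient is bounded, Lipschitz, and zero on $E$.

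**The problem.** Apply the second result to $E=\gamma([-2,2])$ and $u(\gamma(s))=s$, with $A=c^{-2}$. Let $Y$ be a closed ball containing every point within distance $1$ of $E$. Let $g$ be the indicator function of $Y\times[-1,1]$, and let

$$f(y,z)=z\,w(y)-\tfrac12z^2\qquad\text{on }\mathbb R^N\times(-2,2).$$

The gradient of $f$ is Lipschitz, so both assumptions hold.

**The available moves.** At $x^k=(\gamma(s_k),z_k)$ we have

$$\nabla f(x^k)=(0,\ s_k-z_k),\qquad S_k=(s_k-z_k)z_k+|s_k-z_k|.$$

The last component of $p^k$ can therefore be $+1$ if $s_k\le z_k$, and $-1$ if $s_k\ge z_k$. Its first component can be any point of $Y$. Given $s_{k+1}\in[-2,2]$ with $|s_{k+1}-s_k|\le\alpha_k^2$, we choose that component to be

$$\gamma(s_k)+\frac{\gamma(s_{k+1})-\gamma(s_k)}{\alpha_k}\in Y.$$

The next iterate then has first component $\gamma(s_{k+1})$.

**One sweep.** Start with $s=2$ and $z\in[-1,-\frac12]$, and set $s_{k+1}=\max\{-2,s_k-\alpha_k^2\}$. Move $z$ toward $-1$ while $s_k>z_k$, and toward $+1$ once $s_k\le z_k$.

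Since $\sum_k\alpha_k^2=\infty$, the parameter $s$ reaches $-2$ in finitely many steps. So the switch occurs, and at that moment $s\le z\le-\frac12$. Afterwards $s$ does not increase and $z$ does not decrease, so $s\le z$ persists. Each step then multiplies $1-z$ by $1-\alpha_k$, and hence $z$ eventually exceeds $\frac12$. At the first index of the sweep with $z_k\ge0$, we have $z_k\le\alpha_{k-1}$ and $s_k\le-\frac12$. Therefore

$$S_k=(z_k-s_k)(1-z_k)\ge\tfrac12(1-\alpha_{k-1}).\tag{6}$$

End the sweep as soon as $s=-2$ and $z\ge\frac12$.

**Repetition.** The available moves and the formula for $S_k$ are invariant under $(s,z)\mapsto(-s,-z)$. We can thus alternate this sweep with its mirror image forever. By (6), $\limsup S_k\ge\frac12$. In this example $S$ is continuous on the compact set $C$, so some limit point has $S\ge\frac12$ and is not stationary.

It remains to ensure that $p^k$ is a function of $x^k$ alone. Append a coordinate constrained to $[0,1]$ on which $f$ does not depend, start it at $1$, and always move it toward $0$. This leaves $S_k$ unchanged. The new coordinate decreases strictly, so no iterate repeats, and our choices come from a single map $x\mapsto p_x$. ∎
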